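# The Price of Silent Users: Minimax Regret of Content Aggregation with Missing Feedback and Rival Aggregators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content aggregator (CA) that forwards users to other CAs judges them by the ratings that some of those users leave. Tekin and van der Schaar showed that missing ratings leave the time order of their regret bound intact when all CAs cooperate and all users rate with the same probability. We determine how far this conclusion extends.

Suppose that a user with context $x\in[0,1]^d$ rates with probability $p_r\rho(x)$, where $\rho$ is unknown, $\beta$-Hölder and bounded away from zero. Suppose also that some CAs are rivals, which see the context and may send any of their contents without revealing which. Regret is measured against the best content of the cooperative CAs. For static $\gamma$-Hölder relevance scores, $\beta,\gamma\in(0,1]$, a network of fixed size, $p_rT\ge1$, and worst-case arrivals fixed in advance, the minimax regret over $T$ users is, up to logarithmic factors,

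$$T\Big[(p_rT)^{-\frac{\gamma}{2\gamma+d}}+(p_rT)^{-\frac{2\beta}{2\beta+d}}+T^{-\frac{\beta}{d}}\Big].$$

Only the first term remains if there are no rivals or if $\rho$ is constant. The third term disappears for independent uniform arrivals. It returns, up to a factor $T^{o(1)}$, when their density is unknown. The upper bound lets each request carry a short label, and it does not require knowledge of $\beta$. Its main idea is to weight each rating by the behavior of similar users who arrive *later*.

## I. Introduction

News portals, music services and video sites often serve a visitor with content obtained from another provider. Tekin and van der Schaar [1] model this as a network of content aggregators (CAs). Each user has a context in $[0,1]^d$, and the probability that she likes a content is $\gamma$-Hölder in that context. A CA learns from ratings whether to show its own content or to call another CA.

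Their algorithm DISCOM has regret $\tilde O(T^{(2\gamma+d)/(3\gamma+d)})$. If each user rates with probability $p_r$, the bound is multiplied by $1/p_r$ and keeps its time order. They end by asking about CAs that compete for users and might deliberately send content that will be disliked.

We show that competition and missing feedback have to be studied together.

**Example 1.** Half of the users rate with probability $(1+\delta)/2$, and the others with probability $(1-\delta)/2$. A rival sends liked content to the first group and disliked content to the second. It satisfies half of the users, yet a fraction $(1+\delta)/2$ of its ratings are likes. It therefore takes traffic from an honest provider whose relevance score is $1/2+\delta/4$.

The requesting CA can correct this bias only if it learns enough about who rates. The difficulty depends on how finely the two groups are interleaved, that is, on the Hölder exponent $\beta$ of the feedback probability. Under the assumptions of Section III, our contributions are as follows.

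- We prove that a single rival forces regret of order $T(p_rT)^{-2\beta/(2\beta+d)}$, even for uniform arrivals. For worst-case arrivals it also forces order $T^{1-\beta/d}$. In particular, no algorithm retains the time order of [1] when $\beta<\gamma d/(3\gamma+d)$.
- We give an algorithm that matches the lower bounds in $T$ and $p_r$, up to logarithms, against rivals that know the instance and the entire past. It covers drifting relevance scores and does not know $\beta$.
- We show that independent arrivals with an unknown density between $1/2$ and $3/2$ have the same regret exponent as worst-case arrivals.

Section II discusses related work, and Section III defines the model. Section IV states the lower bounds. Section V gives the algorithm and the minimax rates, and Section VI concludes. The proofs of the theorems are in the appendices.

## II. Related Work

The relevant work concerns bandit problems on one side and estimation from incomplete data on the other. Table I summarizes the comparison.

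### A. Related Work on Multi-armed Bandits

Cooperative contextual bandits were developed in [1], [2]. For a single learner, the rate $T^{(\gamma+d)/(2\gamma+d)}$ is classical. It is attained by running UCB [3] in each cell of a partition [4]. Drift can be handled by treating time as a context [5], and minimax rates under other measures of change are given in [6]. Our Theorem 1 and the index part of our algorithm adapt these arguments, and we claim no novelty for them.

The closest bandit work is by Mahrooghi et al. [7]. They give upper and lower regret bounds when missingness depends on a discrete auxiliary variable, and they show that ignoring this variable can cause linear regret. Their arms have fixed distributions, and their rates are of order $\sqrt T$. Unknown observation probabilities are estimated from past rounds in [8]. Strategic arms are studied in [9].

Our algorithm uses two further known ideas. One is to eliminate a learner whose rewards contradict its claimed guarantee [10]. The other is to obtain importance weights from fresh random draws [11].

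### B. Related Work on Estimation from Incomplete Data

Robins and Ritov [12] showed the difficulty of estimating a mean when the observation probability is unknown and nothing is smooth. Robins et al. [13], [14] obtained the rate $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$ in the regime $\alpha+\beta<d/2$. Their setting has i.i.d. data, an $\alpha$-smooth outcome regression, a $\beta$-smooth observation probability and a sufficiently regular design. Our second term is formally this rate at $\alpha=0$. Our audit is a sequential relative of their second-order estimators and of double cross-fitting [15].

Neither of their bounds gives ours. Cross-fitting needs independent subsamples, whereas a rival reacts to all earlier data. In our lower bound, one of the two hypotheses must be an honest provider with a smooth relevance score, and the rival has to imitate it.

Differences between fixed and random designs are known in variance estimation [16], [17]. Rough design densities are known to slow the estimation of conditional effects [18]. Our construction for unknown densities uses the moment-matching method of [19].

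| | [1] | [7] | [13]–[15] | This paper |
|---|---|---|---|---|
| Criterion | Regret | Regret | Estimation error | Regret |
| Feedback probability depends on | Nothing | Discrete variables | Continuous context | Continuous context |
| Adversarial provider | No | No | No | Yes |
| Lower bounds | No | Yes | Yes | Yes |

*Table I. Comparison with the closest work.*

## III. Problem Formulation

There are $M\ge2$ CAs. CA $j$ owns a nonempty set $\mathcal C_j$ of at most $C_{\max}$ contents, where $C_{\max}\ge2$. As in the worst case considered in [1], all $T\ge2$ users arrive at one CA, denoted by $i$.

In slot $t$, CA $i$ observes a context $x_t\in[0,1]^d$ and takes a *matching action* $a_t$. It either shows a content in $\mathcal C_i$, or sends another CA a request containing $x_t$ and a label in $\{1,\dots,C_{\max}\}$. There are $K=|\mathcal C_i|+(M-1)C_{\max}$ actions, and action $a$ has a known cost $d^i_a\in[0,1]$. The cost of a request depends only on the CA that is called.

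Each of the other CAs has one of two types, which is unknown to CA $i$.

- A *cooperative* CA privately fixes a map from the labels onto its contents, and returns the content with the requested label.
- A *rival* returns any of its contents. Its choice may be randomized, and may depend on the instance, the request and the entire past.

CA $i$ does not observe which content a provider has returned. We write $M_r$ for the number of rivals. An action is *honest* if it does not call a rival.

### A. User and Content Characteristics

The relevance score $\pi_{c,t}(x)$ is the probability that a user with context $x$ likes content $c$ in slot $t$. The following assumption from [1] applies to all contents, including those of rivals.

**Assumption 1.** For some $L>0$, $\gamma\in(0,1]$ and $T_s\in(0,\infty]$,
$$|\pi_{c,t}(x)-\pi_{c,t'}(x')|\le L\|x-x'\|^\gamma+|t-t'|/T_s .$$

The static case is $T_s=\infty$.

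**Assumption 2.** A user with context $x$ gives feedback with probability $p(x)=p_r\rho(x)$, where $p_r\in(0,1]$. For some $\kappa\ge3$, $L_r>0$ and $\beta\in(0,1]$,
$$1/\kappa\le\rho(x)\le1,\qquad |\rho(x)-\rho(x')|\le L_r\|x-x'\|^\beta .$$

The feedback model of [1] is $\rho\equiv1$. We assume throughout that $p_r\min\{T,T_s\}\ge1$.

Let $q_t$ be the relevance score of the content shown in slot $t$. Given everything up to the moment it is shown, the rating $y_t\sim\mathrm{Ber}(q_t)$ and the feedback flag $o_t\sim\mathrm{Ber}(p(x_t))$ are independent. CA $i$ observes $o_t$, and it observes $y_t$ if $o_t=1$.

Arrivals do not react to matchings. We consider three arrival models.

- **Model A:** $x_1,\dots,x_T$ is an arbitrary fixed sequence, which rivals may know.
- **Model D:** the contexts are drawn independently from an unknown density with values in $[1/2,3/2]$.
- **Model U:** the contexts are drawn independently from the uniform distribution.

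### B. The Benchmark and the Regret

A rival cannot be made to deliver its best content, so the benchmark uses honest actions only. Write $\pi_{a,t}$ for the relevance score of the content delivered by an honest action $a$. Define
$$\mu_t^*(x)=\max_{a\text{ honest}}\big(\pi_{a,t}(x)-d^i_a\big),\qquad R(T)=\mathrm E\sum_{t=1}^T\big(\mu_t^*(x_t)-q_t+d^i_{a_t}\big).$$
Without rivals, this is the regret of [1].

Let $\mathcal R_A,\mathcal R_D,\mathcal R_U$ be the minimax regrets in the three models. The supremum is over costs, relevance scores, $\rho$, types, rival strategies and arrivals. Conditioning on the contexts shows that $\mathcal R_U\le\mathcal R_D\le\mathcal R_A$. Our results are stated in terms of
$$\epsilon_1=\max\Big\{(p_rT)^{-\frac{\gamma}{2\gamma+d}},\,(p_rT_s)^{-\frac{\gamma}{3\gamma+d}}\Big\},\qquad \epsilon_2=(p_rT)^{-\frac{2\beta}{2\beta+d}},\qquad \epsilon_3=T^{-\frac\beta d}.$$
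The constants $c,C>0$ below depend only on $d,L,L_r,\kappa$.

## IV. Regret That No Algorithm Can Avoid

We first record the cost of learning the relevance scores.

**Theorem 1.** In Model U, every algorithm has $R(T)\ge cT\epsilon_1$ on some instance with $\rho\equiv1$ and no rivals.

*Proof:* See Appendix B. ∎

The next theorem gives the additional cost of a rival.

**Theorem 2.** For every algorithm, each of the following bounds holds on some instance with zero costs, constant relevance scores and at most one rival.

1. In Model A, $R(T)\ge cT\epsilon_3$.
2. In Model U, $R(T)\ge cT\epsilon_2$, provided that $\beta\le d/2$.
3. In Model D, $R(T)\ge cT\epsilon_3e^{-3\sqrt{\log T}}$.
4. In Model U, $R(T)\ge cT$ if the Hölder condition on $\rho$ is dropped.

*Proof:* See Appendix C. ∎

If $\beta>d/2$, then $\epsilon_2\le(p_rT)^{-1/2}\le\epsilon_1$. Hence $\mathcal R_U\ge cT\epsilon_2$ for every $\beta\in(0,1]$.

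The rivals in the proof run Example 1 on a fine grid. Two manipulated ratings from the same cube would be strongly correlated and would expose them. So a rival behaves honestly in a cube once a rating has been left there.

**Remark 1.** The labels are our addition to the protocol of [1], and the lower bounds do not rely on them. In the hard instances, all contents of a cooperative CA have the same relevance score. Any counters that it reports could be computed by CA $i$ and imitated by a rival. The bounds therefore also hold when providers choose contents by their own learning rules, as in DISCOM.

## V. An Audited Content Matching Algorithm

We call our algorithm *AUDited COntent Matching* (AUDCOM). Its matching part treats every provider as honest. Its auditing part bans a provider once the quality delivered to all users, including the silent ones, falls short of what the ratings predict.

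### A. The Matching Part

Let
$$m_1=\lceil\epsilon_1^{-1/\gamma}\rceil,\qquad T_w=\min\{T,\lceil\epsilon_1T_s\rceil\}.$$
Divide the context space into cubes of side $1/m_1$, and divide time into windows of length $T_w$. A *cell* is a cube together with a window. By the definition of $\epsilon_1$, the number $S$ of cells satisfies
$$S\le2^d\epsilon_1^{-d/\gamma}\Big(1+\frac{T}{\epsilon_1T_s}\Big)\le2^{d+1}p_rT\epsilon_1^2. \tag{1}$$

Put $\ell=\log(8KST^6)$. Let $Z_t(a)$ be the number of ratings of action $a$ received before slot $t$ in the cell of $(x_t,t)$. Let $\hat\pi_t(a)$ be their mean, or zero if there are none. The confidence width is
$$w_t(a)=(L\sqrt d+1)\epsilon_1+\sqrt{\ell/(1+Z_t(a))}.$$
We abbreviate $\hat\pi_t=\hat\pi_t(a_t)$ and $w_t=w_t(a_t)$.

### B. The Auditing Part

The *debt* of CA $j$ is the sum of $\hat\pi_s-q_s$ over the users it has served. To estimate it, we would like to weight the rating of user $s$ by $1/p(x_s)$. If the weight uses only earlier users, its error is already determined when the rival acts, and the rival can align its choice with that error. We therefore correct the weight using later users.

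Let $Q_h(x)$ be the dyadic cube of side $2^{-h}$ containing $x$. There is one audit for each integer $k\ge0$ with $2^{kd}\le p_rT$. Put
$$N_k=4^{kd},\qquad \tau_k=\sqrt{T/p_r}+2^{kd}/p_r .$$

The *backward estimate* $\hat p_s$ is the fraction of users before $s$ in $Q_k(x_s)$ who gave feedback, clipped to $[p_r/\kappa,p_r]$. It equals $p_r$ if there are no such users.

At the end of slot $t$, each user $s\le t-n_k$ also receives a *forward estimate* $\tilde p_s=\sum_{u=s+1}^t\omega_{s,u}o_u$. There are two variants.

- **Variant A.** Let $n_k=\lceil T/N_k\rceil$ and $J=\lceil\log_2T\rceil$. Let $Q^s$ be the smallest of $Q_0(x_s),\dots,Q_J(x_s)$ that contains at least $n_k$ of the users $s+1,\dots,t$. Let $F_s$ consist of the first $n_k$ of those users. Set $\omega_{s,u}=\mathrm I(u\in F_s)/n_k$.
- **Variant U.** Let $n_k=\lceil\tau_k\rceil$ and $Q^s=Q_{2k}(x_s)$. Set $\omega_{s,u}=N_k\,\mathrm I(x_u\in Q^s)/(t-s)$.

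Let $\iota_s$ indicate that CA $j$ served user $s$. The estimated debt and the accumulated width of CA $j$ are
$$\hat D_{j,k}(t)=\sum_{s\le t-n_k}\iota_so_s(\hat\pi_s-y_s)\Big(\frac2{\hat p_s}-\frac{\tilde p_s}{\hat p_s^2}\Big),\qquad W_j(t)=\sum_{s\le t}\iota_sw_s .$$

> **AUDCOM for CA $i$.** Inputs: $T,T_s,L,\gamma,p_r,\kappa$. In each slot $t$:
>
> 1. Observe $x_t$.
> 2. Among the actions that do not call a banned CA, choose a maximizer $a_t$ of $\hat\pi_t(a)+w_t(a)-d^i_a$.
> 3. Observe $o_t$, and record $y_t$ if $o_t=1$.
> 4. Permanently ban each CA $j\ne i$ such that $\hat D_{j,k}(t)>\kappa^2W_j(t)+16\kappa^2\ell^2\tau_k$ for some $k$.

### C. The Regret of AUDCOM

**Theorem 3.** Under Assumptions 1 and 2, Variant A satisfies
$$R(T)\le C\sqrt{K\ell}\;T\epsilon_1+CM_r\ell^2\,T(\epsilon_1+\epsilon_2+\epsilon_3)$$
in Models A and D. In Model U, Variant U satisfies the same bound without $\epsilon_3$. If $M_r=0$, the Hölder condition on $\rho$ is not needed.

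*Proof:* See Appendix D. ∎

By (1), $\ell=O(\log(KT))$. Combining the three theorems gives the minimax rates.

**Corollary 1.** Fix $M$ and $C_{\max}$. Up to factors $O(\log^2T)$,
$$\mathcal R_A\asymp T(\epsilon_1+\epsilon_2+\epsilon_3),\qquad \mathcal R_U\asymp T(\epsilon_1+\epsilon_2).$$
Moreover, $\mathcal R_D$ equals $\mathcal R_A$ up to a factor $e^{O(\sqrt{\log T})}$.

Without rivals, the rate is $T\epsilon_1$ however rough $\rho$ is. With constant $\rho$ it is again $T\epsilon_1$, because we may take $\beta=1$, and then $\epsilon_2,\epsilon_3\le\epsilon_1$. Thus, once requests carry labels, the bounds of [1] can be improved to $T\epsilon_1$ up to logarithms, and no further. Either cooperation or a constant feedback probability can be given up at no polynomial cost. Table II shows the cost of giving up both.

| Arrivals | Exponent of $T$ | Cooperative exponent retained iff | Time order of [1] unattainable iff |
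|---|---|---|---|
| A or D | $\max\{\frac{\gamma+d}{2\gamma+d},\,1-\frac\beta d\}$ | $\beta\ge\frac{\gamma d}{2\gamma+d}$ | $\beta<\frac{\gamma d}{3\gamma+d}$ |
| U | $\max\{\frac{\gamma+d}{2\gamma+d},\,\frac d{2\beta+d}\}$ | $\beta\ge\frac{\gamma d}{2\gamma+2d}$ | $\beta<\frac{\gamma d}{4\gamma+2d}$ |

*Table II. Minimax exponents for static relevance scores and fixed $p_r$.*

The term $\epsilon_3$ does not involve $p_r$. Where it dominates, scaling up every user's feedback probability does not improve the rate.

**Remark 2 (Unknown $p_r$).** Show own content until $h=\lceil4\log T\rceil$ ratings have arrived, say in slot $t_0$. By Chernoff bounds, except with probability $2/T$, we have $h/(4p_r)\le t_0\le3\kappa h/p_r$, or the horizon ends before this upper limit. Then $p_r'=\min\{1,3\kappa h/t_0\}$ lies in $[p_r,12\kappa p_r]$, so Assumption 2 holds with $(p'_r,12\kappa^2)$ in place of $(p_r,\kappa)$. Run AUDCOM with these inputs on the remaining users. The proof of Theorem 3 also covers a run that is cut short, and the wait costs $O(h/p_r)=O(T\epsilon_1\log T)$.

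## VI. Conclusion

We determined the minimax regret of content aggregation when providers may compete and the probability of feedback depends on the user. A rival can shift bad content toward users who tend to stay silent. The damage is governed by the smoothness of the feedback probability, and audits by later users limit it to the optimal order.

Our bounds are not claimed to be tight in $M$ or $C_{\max}$, and a subpolynomial gap remains in Model D. The lower bounds of Theorem 2 for random arrivals use the fact that providers see the exact context, as they do in [1]. Arrivals that react to past matchings are not covered.

## Appendix A: Standard Tools

**Chernoff bound.** If $X$ is a sum of independent $[0,1]$-valued variables and $\mathrm EX\le\mu$, then $\mathrm E2^X\le e^\mu$. Hence
$$\mathrm P(X>2\mu+2\ell)\le e^{-\ell}. \tag{2}$$

**Freedman's inequality [20].** Let $X$ be a sum of martingale differences bounded by $b$ in absolute value, and let $V$ be the sum of their conditional variances. For every $v>0$,
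$$\mathrm P\big(|X|>\sqrt{2v\ell}+b\ell,\ V\le v\big)\le2e^{-\ell}. \tag{3}$$

**Divergences.** We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use, for $b\in[1/4,3/4]$,
$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\le\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2. \tag{4}$$

**Bumps.** Divide $[0,1]^d$ into cubes $z$ of side $1/m$, and put
$$\phi_z(x)=\min\{1,\,4dm\operatorname{dist}_\infty(x,\mathbb R^d\setminus z)\}.$$
The *core* of $z$ is the set where $\phi_z=1$. It fills a fraction $(1-\frac1{2d})^d\ge\frac12$ of $z$.

For any signs $\sigma_z$, the function $\Phi=\sum_z\sigma_z\phi_z$ is bounded by $1$ and is $4dm$-Lipschitz. Therefore, for every $\alpha\in(0,1]$,
$$|\Phi(x)-\Phi(x')|\le\min\{2,\,4dm\|x-x'\|\}\le4dm^\alpha\|x-x'\|^\alpha. \tag{5}$$

In all lower bounds, costs are zero and one CA $j\neq i$ is distinguished. Every other CA is cooperative, and every content outside $\mathcal C_j$ has relevance score $1/2$.

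## Appendix B: Proof of Theorem 1

Use the cells of Section V-A and bumps with $m=m_1$. Give each cell an independent uniform sign. Let $\delta=c_1\epsilon_1$, where $c_1=\min\{1/10,L/(8d)\}$.

If $T_w=T$, put $\chi_t=1$ for all $t$. Otherwise, in the $h$th slot of a complete window put
$$\chi_t=\min\{1,\ 4h/T_w,\ 4(T_w+1-h)/T_w\},$$
and put $\chi_t=0$ in an incomplete window. At least $T/4$ slots have $\chi_t=1$.

Every content of CA $j$ has score $1/2+\delta\chi_t\Phi(x)$, where $\Phi$ uses the signs of the current window. By (5), its Hölder constant is at most $4d\delta m_1^\gamma\le8dc_1\le L$. When $T_w<T$, it changes by at most $8\delta/T_w\le1/T_s$ per slot. So Assumption 1 holds.

The expected number of ratings in a cell is at most $p_rT_w\epsilon_1^{d/\gamma}\le2\epsilon_1^{-2}$. To see this, use $T_w\le T$ if the first term defines $\epsilon_1$, and $T_w\le2\epsilon_1T_s$ if the second does. By (4) and the chain rule, flipping one sign changes the law of the observations by a divergence of at most
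$$2\epsilon_1^{-2}\cdot\tfrac{16}3(2\delta)^2\le\tfrac12 .$$
The total variation distance is thus at most $1/2$.

Consider a slot with $\chi_t=1$. With probability at least $1/2$, independently of the past, $x_t$ lies in a core. Averaged over the sign of its cell, CA $i$ then makes the wrong decision about calling $j$ with probability at least $1/4$, and loses $\delta$. The average regret is therefore at least $\delta T/32$. ∎

## Appendix C: Proof of Theorem 2

### A. A Common Construction

Take an even $m$, and give the $N=m^d$ cubes independent uniform signs $\sigma_z$. Put
$$\rho=\frac{1+\delta\Phi}{2},\qquad\delta=c_0m^{-\beta},\qquad c_0=\min\Big\{\frac14,\frac{L_r}{2d}\Big\}.$$
Then $\rho\in[3/8,5/8]$, and Assumption 2 follows from (5).

The cubes are divided into *groups*, which are single cubes or pairs. The hidden variables of a group are its signs and, in part 3, its density level. They are independent across groups.

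Let $H_t=(x_s,o_s)_{s\le t}$. The likelihood of $H_t$ factors over groups, as does that of $(H_{t-1},x_t)$. So the groups remain independent under either conditioning.

Some users are *targets*. The target indicator $I_t$ is a function of $(H_{t-1},x_t)$. Once a target in a group has given feedback, that group has no further targets. A target in cube $z$ has the score
$$\zeta_t=\psi\cdot(\sigma_z-\delta),$$
where $\psi\in[-1,1]$ is a function of the hidden variables of its group. Write $\bar\zeta_t=\mathrm E[\zeta_t\mid H_T]$.

**Lemma 1.** Suppose that, for some $\theta\in(0,1]$,

- (a) $\mathrm E\sum_tI_t\ge T/8$;
- (b) $\mathrm E[\zeta_t\mid H_{t-1},x_t]\le-\theta$ whenever $I_t=1$;
- (c) $\mathrm E\sum_tI_to_t\bar\zeta_t^2\le1/200$.

Then every algorithm has $R(T)\ge\theta T/4096$ on some instance with constant relevance scores and at most one rival.

*Proof:* Let $\Delta=\theta/256$. Consider two worlds with the same prior on the hidden variables.

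- In world 0, CA $j$ is cooperative and has two contents, both with score $1/2+\Delta$.
- In world 1, CA $j$ is a rival with contents of scores $0$ and $1$. It returns the second with probability $1/2+\Delta+I_t\zeta_t/4$.

The law of $H_T$ is the same in both worlds and does not depend on the algorithm. For each $t$ with $o_t=1$, let $Y_t$ be the rating that would be observed if CA $j$ were called.

Given $H_T$, the $Y_t$ are independent with mean $1/2+\Delta$ in world 0. In world 1, at most one $Y_t$ per group depends on the hidden variables. So they are again independent given $H_T$, now with means $1/2+\Delta+I_t\bar\zeta_t/4$.

By (4) and (c), the divergence between the two laws of $(H_T,Y)$ is at most $1/600$. In both worlds, the observations and actions of CA $i$ are generated from $(H_T,Y)$ by the same randomized rule. The two joint laws therefore have total variation distance at most $1/32$.

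Let $X$ be the number of targets for whom CA $j$ is called. By (a), the average regret in world 0 satisfies
$$R_0\ge\Delta\,(T/8-\mathrm E_0X).$$

In world 1 the benchmark is $1/2$. When $I_t=1$, no rating observed so far depends on the hidden variables of the current group. Hence (b) continues to hold after conditioning on everything that CA $i$ knows, including its action. It follows that
$$R_1\ge\frac\theta4\,\mathrm E_1X-\Delta T .$$

If $\mathrm E_0X\le T/16$, then $R_0\ge\theta T/4096$. Otherwise $\mathrm E_1X\ge T/16-T/32=T/32$, and $R_1\ge\theta T/256$. In either case, some value of the hidden variables attains the average. ∎

### B. Arbitrary Arrivals (Part 1)

Let $m$ be the least even integer with $m^d\ge T$, and place the users at the centers of distinct cubes. Groups are single cubes, $\psi=1$, and every user is a target.

Conditions (a) and (b) hold with $\theta=\delta$. If $o_t=1$, Bayes' rule gives $\mathrm E[\sigma_z\mid H_T]=\delta$. So $\bar\zeta_t=0$, and (c) holds. Since $m\le3T^{1/d}$, we have $\delta\ge c_0\epsilon_3/3$. ∎

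### C. Uniform Arrivals (Parts 2 and 4)

Let $m$ be the least even integer that is at least $300(p_rT)^{2/(2\beta+d)}$, and put $\nu=T/N$. Since $\beta\le d/2$, we have $\nu p_r\le1/300$.

Groups are single cubes and $\psi=1$. A user is a target if she lies in a core and no earlier user in her cube has given feedback. This has probability at least $1/2-\nu p_r$, which gives (a).

The posterior mean of $\sigma_z$ is $\tanh(\sum_s\eta_s)$. The sum is over the users in $z$ whose flags have been observed, and
$$\eta_s=\begin{cases}\operatorname{artanh}\big(\delta\phi_z(x_s)\big),&o_s=1,\\[1mm]-\operatorname{artanh}\dfrac{p_r\delta\phi_z(x_s)}{2-p_r},&o_s=0.\end{cases}$$
Before a target, all the terms are nonpositive. This gives (b) with $\theta=\delta$.

For (c), suppose that cube $z$ receives $n$ users in total, of whom $f$ give feedback. A target who gives feedback contributes exactly $\operatorname{artanh}\delta$ to the sum. Any other user contributes, in absolute value, at most $2\delta$ if she gives feedback and at most $2p_r\delta$ if she does not. As $\tanh$ is $1$-Lipschitz,
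$$\bar\zeta_t^2\le8\delta^2\big[(f-1)^2+p_r^2(n-1)^2\big].$$

Factorial moments of the binomial distribution give
$$\mathrm E[\mathrm I(f\ge1)(f-1)^2]\le\mathrm E[f(f-1)]\le(\nu p_r)^2,$$
$$\mathrm E[\mathrm I(f\ge1)(n-1)^2]\le p_r\mathrm E[n(n-1)^2]\le p_r(\nu^3+\nu^2).$$
Summing over the cubes,
$$\mathrm E\sum_tI_to_t\bar\zeta_t^2\le\frac{24\delta^2(p_rT)^2}{N}=\frac{24c_0^2(p_rT)^2}{m^{2\beta+d}}\le\frac1{200}.$$
Since $\delta\ge c_0\epsilon_2/302$, Lemma 1 proves part 2.

For part 4, repeat the argument with $\delta=1/4$ and any even $m$ such that $N\ge300(p_rT)^2$. ∎

### D. Arrivals with an Unknown Density (Part 3)

Let $n=\lceil\sqrt{\log T}\rceil$, and let $m$ be the least even integer with $N\ge40Te^{\sqrt{\log T}}$. Pair the cubes, and call one cube of each pair the left cube.

For each pair, draw $h\sim\mathrm{Bin}(n,1/2)$ independently of the signs, and set
$$g=g_h=\frac12+\frac hn,\qquad\psi=\frac{(-1)^h}{4g^2}.$$
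The density is $g$ on the left cube and $2-g$ on the right cube. Each pair has mass $2/N$, and $\mathrm Eg=1$.

An $n$th finite difference annihilates polynomials of lower degree. Thus
$$\mathrm E[\psi g^2P(g)]=0\quad\text{for every polynomial }P\text{ of degree at most }n-1. \tag{6}$$
The $n$th finite difference of $1/g$ gives
$$\mathrm E[\psi g]=\frac{2^{-n}}4\sum_{h=0}^n\binom nh\frac{(-1)^h}{g_h}=\frac{2^{-n}\,n!}{4n^n\prod_hg_h}\ge\frac{6^{-n}}4. \tag{7}$$
Here we used $n!\ge(n/e)^n$, and $\prod_hg_h\le1$ by the AM–GM inequality.

A user is a target if she is the first user in her pair and lies in the core of the left cube. This has probability at least $(1-2T/N)/4$, which gives (a).

When a target arrives, her sign is still uniform, and the posterior of $g$ is its prior weighted by $g$. By (7), condition (b) holds with $\theta=\delta6^{-n}/4$.

For (c), consider a target who gives feedback. The density level and the sign are independent given $H_T$, so
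$$\bar\zeta_t=\mathrm E[\psi\mid H_T]\cdot\mathrm E[\sigma_z-\delta\mid H_T].$$
Let the left and right cubes receive $a\ge1$ and $b$ users in total.

- If $a=1$, the second factor is zero.
- If $a\ge2$ and $a+b\le n+1$, the first factor is proportional to $\mathrm E[\psi g^a(2-g)^b]$, which is zero by (6).

So only pairs with at least $n+2$ users contribute. Since $|\bar\zeta_t|\le5/4$,
$$\mathrm E\sum_tI_to_t\bar\zeta_t^2\le\frac{25}{16}\cdot\frac N2\Big(\frac{2T}N\Big)^{n+2}=\frac{25T}{16}\Big(\frac{2T}N\Big)^{n+1}\le\frac{25}{16\cdot400}<\frac1{200}.$$

Finally, $\delta\ge c_0\epsilon_3e^{-\sqrt{\log T}}/120$ and $6^{-n}\ge e^{-2\sqrt{\log T}}/6$. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

### A. Definitions and Notation

Model D reduces to Model A by conditioning on the contexts. We therefore analyze Variant A in Model A and Variant U in Model U.

Let $\mathcal F_t$ be the full history through slot $t$. Let $\mathcal G_t$ be $\mathcal F_{t-1}$ together with the context, the action and the content shown in slot $t$. Put $e_t=\hat\pi_t-q_t\in[-1,1]$.

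For a fixed audit $(j,k,t)$, abbreviate $n=n_k$, $N=N_k$ and $\tau=\tau_k$. Sums over $s$ run over $s\le t-n$ unless stated otherwise. From $1\le2^{kd}\le p_rT$ we get
$$1/p_r\le\tau\le2T,\qquad T/p_r+N/p_r^2\le\tau^2,\qquad N\le T^2. \tag{8}$$
Also, $\ell\ge J+1$ and $\ell\ge1+\log T$.

Define
$$\xi_s=\iota_so_s(\hat\pi_s-y_s),\qquad\bar p_s=\sum_{u=s+1}^t\mathrm E[\omega_{s,u}o_u\mid\mathcal F_{u-1}],\qquad v_s=\frac2{\hat p_s}-\frac{\bar p_s}{\hat p_s^2}.$$
In Model A, $\bar p_s$ is the deterministic average of $p(x_u)$ over $u\in F_s$. In Model U, it is the average of $p$ over $Q^s$. In both cases $v_s$ is $\mathcal G_s$-measurable. Since $\hat p_s,\bar p_s\in[p_r/\kappa,p_r]$,
$$|v_s|\le\kappa^2/p_r. \tag{9}$$

### B. Bounding the Errors of the Matching Part

**Lemma 2.** Except with probability $2KSTe^{-\ell}$, every honest action $a$ satisfies $|\hat\pi_t(a)-\pi_{a,t}(x_t)|\le w_t(a)$ for all $t$. Moreover, $\mathrm E\sum_tw_t\le C\sqrt{K\ell}\,T\epsilon_1$.

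*Proof:* Fix an honest action and a cell. Its successive observed ratings, minus their relevance scores, are martingale differences with ranges of length one. By the Azuma–Hoeffding inequality, the mean of the first $z$ of them exceeds $\sqrt{\ell/(2z)}$ in absolute value with probability at most $2e^{-\ell}$.

We have $\sqrt{\ell/(2z)}\le\sqrt{\ell/(1+z)}$, and the relevance score varies by at most $(L\sqrt d+1)\epsilon_1$ on a cell. When $z=0$, the width is at least one. A union bound proves the first claim.

For the second claim, $\mathrm E[o_t\mid\mathcal G_t]\ge p_r/\kappa$ gives
$$\mathrm E\sum_t\frac1{\sqrt{1+Z_t(a_t)}}\le\frac\kappa{p_r}\mathrm E\sum_t\frac{o_t}{\sqrt{1+Z_t(a_t)}}\le\frac{2\kappa}{p_r}\mathrm E\sqrt{KS\sum\nolimits_to_t}\le2\kappa\sqrt{\frac{KST}{p_r}}.$$
Now apply (1). ∎

### C. Bounding the Errors of the Audits

We first show that later neighbors are close on average and are not reused too often.

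**Lemma 3.** In Variant A, each user belongs to at most $n\ell$ of the sets $F_s$. In addition,
$$\sum_s\operatorname{diam}(Q^s)^\beta\le2\sqrt d\,\ell\,T\big(4^{-k\beta}+\epsilon_3\big).$$

*Proof:* If $u\in F_s$ and $Q^s$ has side $2^{-h}$, then $s$ is one of the last $n$ users before $u$ in $Q_h(x_u)$. There are $J+1\le\ell$ values of $h$, which proves the first claim.

If $Q^s$ has side $2^{-h}$ with $h<J$, then $s$ is one of the last $n$ users up to slot $t$ in $Q_{h+1}(x_s)$. The number of such $s$ is at most
$$\min\{T,\,n2^{(h+1)d}\}\le T(n/T)^{\beta/d}\,2^{(h+1)\beta}.$$
So each level $h<J$ contributes at most $2\sqrt d\,T(n/T)^{\beta/d}$. Level $J$ contributes at most $\sqrt d\,T^{1-\beta}$, which is no larger. Finally, $n/T\le4^{-kd}+1/T$ and $\beta/d\le1$. ∎

The next lemma is the step that needs the correcting users to arrive later.

**Lemma 4.** Except with probability $6KT^5e^{-\ell}$, every audit $(j,k,t)$ satisfies
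$$\Big|\hat D_{j,k}(t)-\sum_s\iota_se_s\,p(x_s)v_s\Big|\le16\kappa^2\ell^2\tau_k .$$

*Proof:* The difference equals $X_1-X_2$, where
$$X_1=\sum_s\big(\xi_s-\iota_se_sp(x_s)\big)v_s,\qquad X_2=\sum_s\frac{\xi_s}{\hat p_s^2}(\tilde p_s-\bar p_s).$$

We have $\mathrm E[\xi_s\mid\mathcal G_s]=\iota_se_sp(x_s)$, so $X_1$ is a martingale sum. By (9), its increments are bounded by $2\kappa^2/p_r$, and its conditional variances sum to at most $\kappa^4T/p_r$. By (3) and (8), $|X_1|\le4\kappa^2\ell^2\tau$ except with probability $2e^{-\ell}$.

For $X_2$, collect the terms according to the later user:
$$X_2=\sum_{u\le t}\big(b_uo_u-\mathrm E[b_uo_u\mid\mathcal F_{u-1}]\big),\qquad b_u=\sum_{s<u,\ s\le t-n}\frac{\omega_{s,u}\xi_s}{\hat p_s^2}.$$
This identity holds whatever the rivals do, because $\xi_s$ and $\hat p_s$ are $\mathcal F_{u-1}$-measurable for $s<u$. Thus $X_2$ is also a martingale sum.

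Let $B_u$ be the largest possible value of $|b_u|$ given $\mathcal F_{u-1}$. The conditional variances of $X_2$ sum to at most
$$V=p_r\sum_uB_u\,\mathrm E\big[|b_u|\mid\mathcal F_{u-1}\big].$$
We claim that, outside at most $2T^3$ events of the form (2), none of which depends on $j$,
$$\max_uB_u\le4\kappa^2\ell\tau,\qquad V\le8\kappa^4\ell^3\tau^2. \tag{10}$$
In both models we use $|\xi_s|/\hat p_s^2\le\kappa^2o_s/p_r^2$.

*Model A.* The flags are independent and $B_u=|b_u|$. By Lemma 3 and (2), for each $u$,
$$\sum_{s:\,u\in F_s}o_s\le2n\ell p_r+2\ell .$$
Since $n\ge T/N$, (8) gives
$$B_u\le2\kappa^2\ell\Big(\frac1{p_r}+\frac1{np_r^2}\Big)\le\frac{2\kappa^2\ell\tau^2}T\le4\kappa^2\ell\tau .$$
By (2) again, $\sum_so_s\le2p_rT+2\ell\le4\ell p_rT$. As $\sum_u\omega_{s,u}=1$, this gives $\sum_u|b_u|\le4\kappa^2\ell T/p_r$. Hence $V\le8\kappa^4\ell^2\tau^2$, and (10) holds.

*Model U.* The pairs $(x_s,o_s)$ are independent. Put $h_u=\max\{n,t-u+1\}$, so that every $s$ appearing in $b_u$ has $t-s\ge h_u$. For each $u$ and each of the $N$ cubes $Q$ of side $4^{-k}$, apply (2) after multiplying the summands below by $h_u$. This gives
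$$\sum_{s<u,\ s\le t-n}\frac{o_s\mathrm I(x_s\in Q)}{t-s}\le\frac{2p_r\ell}N+\frac{2\ell}{h_u}.$$
Since $h_u\ge\tau$, (8) yields
$$B_u\le2\kappa^2\ell\Big(\frac1{p_r}+\frac N{p_r^2h_u}\Big)\le4\kappa^2\ell\tau .$$
In the same way, $\sum_so_s/(t-s)\le2p_r\ell+2\ell/n\le4p_r\ell$. It follows that $\mathrm E[|b_u|\mid\mathcal F_{u-1}]\le4\kappa^2\ell/p_r$. Using $\sum_u1/h_u\le\ell$, we obtain
$$V\le8\kappa^4\ell^2\Big(\frac T{p_r}+\frac{N\ell}{p_r^2}\Big)\le8\kappa^4\ell^3\tau^2 .$$
We used at most $TN+1\le2T^3$ events, so (10) is proved.

Now delete from $X_2$ the increments with $B_u>4\kappa^2\ell\tau$. This operation is predictable, and it changes nothing when (10) holds. Apply (3) with $b=8\kappa^2\ell\tau$ and $v=8\kappa^4\ell^3\tau^2$. The probability that (10) holds and $|X_2|>12\kappa^2\ell^2\tau$ is at most $2e^{-\ell}$.

There are at most $T^2$ pairs $(k,t)$ and at most $K$ providers. The total failure probability is at most $T^2(2T^3+4K)e^{-\ell}\le6KT^5e^{-\ell}$. ∎

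It remains to bound the bias of one well-chosen audit. Let $k^*$ satisfy
$$2^{k^*}\le(p_rT)^{1/(2\beta+d)}<2^{k^*+1}.$$
AUDCOM runs this audit, because $2^{k^*d}\le p_rT$. In both variants,
$$4^{-k^*\beta}\le4\epsilon_2,\qquad\frac{2^{k^*d}}{p_r}\le T\epsilon_2,\qquad1+n_{k^*}+\tau_{k^*}\le CT(\epsilon_1+\epsilon_2). \tag{11}$$

**Lemma 5.** For $k=k^*$, let $\Gamma=\max_{t\le T}\sum_{s\le t-n}|1-p(x_s)v_s|$. Then $\mathrm E\Gamma\le C\ell T(\epsilon_2+\epsilon_3)$ in Model A, and $\mathrm E\Gamma\le C\ell T\epsilon_2$ in Model U.

*Proof:* Direct expansion gives
$$1-p(x_s)v_s=\Big(1-\frac{p(x_s)}{\hat p_s}\Big)^2+\frac{p(x_s)\big(\bar p_s-p(x_s)\big)}{\hat p_s^2}.$$

The second term is at most $\kappa^2L_r\operatorname{diam}(Q^s)^\beta$ in absolute value. In Model A, Lemma 3 bounds its sum for every $t$. In Model U, $\operatorname{diam}(Q^s)^\beta\le\sqrt d\,4^{-k\beta}$. By (11), both bounds have the required order.

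The first term does not depend on $t$. Let $z_s$ be the number of users before $s$ in $Q_k(x_s)$. Clipping cannot increase the error of $\hat p_s$, so the bias–variance decomposition gives
$$\mathrm E\big[(\hat p_s-p(x_s))^2\mid x_1,\dots,x_T\big]\le p_r^2L_r^2d\,4^{-k\beta}+\frac{2p_r}{1+z_s}.$$
This also holds when $z_s=0$. Since $\sum_{s\le T}1/(1+z_s)\le2^{kd}\ell$,
$$\mathrm E\sum_{s\le T}\Big(1-\frac{p(x_s)}{\hat p_s}\Big)^2\le\kappa^2\Big(L_r^2d\,T4^{-k\beta}+\frac{2\ell\,2^{kd}}{p_r}\Big)\le C\ell T\epsilon_2 .\qquad∎$$

### D. Combining the Bounds

By the choice of $\ell$, the events of Lemmas 2 and 4 hold together with probability at least $1-1/T$. Their complement contributes at most $2$ to the regret. We now work on their intersection.

*No cooperative CA is banned.* Each user that it serves has $|e_s|\le w_s$ by Lemma 2. By (9) and Lemma 4,
$$\hat D_{j,k}(t)\le\kappa^2W_j(t)+16\kappa^2\ell^2\tau_k\quad\text{for all }k\text{ and }t.$$
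This step uses no smoothness of $\rho$.

*The regret is controlled by the debts.* The best honest action is always available, and its index is at least $\mu_t^*(x_t)$. Therefore
$$\mu_t^*(x_t)-q_t+d^i_{a_t}\le e_t+w_t. \tag{12}$$

*Every rival has a small debt.* Suppose that rival $j$ is last called in slot $t+1$. If $t\le n_{k^*}$, its debt is at most $1+n_{k^*}$. Otherwise it passed audit $k^*$ at the end of slot $t$, and that audit omits at most $1+n_{k^*}$ of its users. In both cases, Lemma 4 and the definition of $\Gamma$ give
$$\sum_{s\le T}\iota_se_s\le\kappa^2W_j(T)+1+n_{k^*}+32\kappa^2\ell^2\tau_{k^*}+\Gamma. \tag{13}$$

Sum (12) over all slots. Use $e_t\le w_t$ for honest actions, and use (13) for rivals. Taking expectations,
$$R(T)\le2+(1+\kappa^2)\,\mathrm E\sum_tw_t+M_r\big(1+n_{k^*}+32\kappa^2\ell^2\tau_{k^*}+\mathrm E\Gamma\big).$$
Lemma 2, Lemma 5 and (11) give the stated bounds. The Hölder condition on $\rho$ entered only through $\Gamma$, which is absent when $M_r=0$. ∎

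## References

[1] C. Tekin and M. van der Schaar, "Contextual online learning for multimedia content aggregation," *IEEE Trans. Multimedia*, 2015. arXiv:1502.02125.

[2] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," *IEEE Trans. Signal Process.*, 2015. arXiv:1308.4568.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, 2002.

[4] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010.

[5] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, 2014.

[6] J. Suk and S. Kpotufe, "Tracking most significant shifts in nonparametric contextual bandits," arXiv:2307.05341, 2023.

[7] I. Mahrooghi, M. Moradi, S. Akbari, and N. Kiyavash, "Multi-armed bandits with missing outcome," arXiv:2411.05661, 2024.

[8] G. Gabbianelli, M. Papini, and G. Neu, "Online learning with off-policy feedback," arXiv:2207.08956, 2022.

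[9] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg, "Multi-armed bandit problems with strategic arms," in *Proc. COLT*, 2019.

[10] A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett, "Regret bound balancing and elimination for model selection in bandits and RL," arXiv preprint, 2020.

[11] G. Neu and G. Bartók, "Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits," *J. Mach. Learn. Res.*, 2016.

[12] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Stat. Med.*, 1997.

[13] J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*, 2008.

[14] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electron. J. Stat.*, 2009.

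[15] W. K. Newey and J. M. Robins, "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138, 2018.

[16] L. Wang, L. D. Brown, T. T. Cai, and M. Levine, "Effect of mean on variance function estimation in nonparametric regression," *Ann. Statist.*, 2008.

[17] Y. Shen, C. Gao, D. Witten, and F. Han, "Optimal estimation of variance in nonparametric regression with random design," *Ann. Statist.*, 2020.

[18] Y. Hou and Z. Li, "Minimax rates for pointwise CATE estimation: The role of design smoothness," arXiv:2610.18623, 2026.

[19] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[20] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.
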